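\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Universal large deviations for chiral matrices]{Universality of large deviations for chiral non-Hermitian random matrices with many zero modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the chiral non-Hermitian random matrix with parameters $n$, $v$ and $\tau\in[0,1)$ when $v/n\to\infty$. It is built from independent copies of a standardized complex sub-Gaussian variable $\xi$ whose density is bounded, and bounded below on some disc. For $\tau=0$, we prove that the empirical measure of the rescaled squared eigenvalues satisfies a full large deviation principle at speed $n^2$ with the Ginibre rate function. The left tail of the spectral radius and the right tail of the smallest modulus have the rates that Ma and Wang found for Gaussian entries. This universality fails whenever $v/n$ has a finite limit. For $0<\tau<1$, if $\E\xi|\xi|^2=0$ and $\E|\xi|^4\le2$, the principle holds with the elliptic Ginibre rate function plus an explicit fourth moment term. The proofs rest on a local limit theorem, with error $e^{o(n^2)}$, for the joint density of all entries of a sample cross-covariance matrix.
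\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60F10, 60B20, 15B52

\section{Introduction}

The typical behavior of the spectrum of a large random matrix depends very little on the law of its entries. The circular law and the Gumbel fluctuations of the spectral radius \cite{CEX} are two non-Hermitian examples. Much less is known about rare events. For Gaussian matrices, displacing a positive fraction of the eigenvalues has probability $e^{-cn^2}$, and the joint eigenvalue density identifies $c$ as a logarithmic energy \cite{BZ,PH}. For other entry laws there is no such formula, and $c$ may depend on the whole law. In this paper we show that the chiral ensemble has a regime in which these rates are universal.

Let $n\ge1$, $v\ge0$ and $N=n+v$. Let $X$ and $Y$ be independent $N\times n$ matrices whose entries are independent copies of a complex random variable $\xi$. For $\tau\in[0,1)$, put
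$$\Phi=\frac{X}{\sqrt n},\qquad \Psi=\frac{\tau X+\sqrt{1-\tau^2}\,Y}{\sqrt n},\qquad
\mathcal D=\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix}.$$
The Dirac matrix $\mathcal D$ has $v$ zero modes. Its other eigenvalues are $\pm\zeta_1,\dots,\pm\zeta_n$, where the $\zeta_j^2$ are the eigenvalues of $\Psi^*\Phi$. For Gaussian $\xi$ this is Osborn's model of quantum chromodynamics with a chemical potential \cite{Osborn}. Up to a scalar, $\Psi^*\Phi$ is also the sample cross-covariance matrix of $N$ observations of two $n$-dimensional vectors.

For Gaussian entries, the limiting spectral distribution was found by Akemann, Byun and Kang \cite{ABK}. When $\tau=0$, Chang, Jiang and Qi \cite{CJQ} proved a Gumbel limit for the spectral radius. Ma and Wang \cite{MW} then computed the deviation probabilities of $\max_j|\zeta_j|^2$ and $\min_j|\zeta_j|^2$ for every value of $\alpha=\lim v/n\in[0,\infty]$, and Ma and Meng \cite{MM} treated the rightmost eigenvalue. Related results for Ginibre and elliptic Ginibre matrices are in \cite{CMV,XZ,BLO,Bouali}. All these works use the exact solvability of the Gaussian model.

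Among non-Gaussian results, the closest that we know is due to Han \cite{Han}. For a square i.i.d. matrix with sub-Gaussian entries of bounded density, Han bounds the left tail of the spectral radius by $e^{-cn^2}$ for some $c>0$. The exact rate and the large deviation principle for the empirical measure are left open there. For Hermitian matrices with tails heavier than Gaussian, large deviation principles hold at a slower speed and have a different mechanism \cite{BC,Groux}.

Our starting point is that the theorems of \cite{MW} include the endpoint $\alpha=\infty$. We prove that this is exactly where their rates at speed $n^2$ become universal. Throughout, we assume the following.

\smallskip
\noindent{\bf (A)} $\E\xi=\E\xi^2=0$, $\E|\xi|^2=1$, and $\E e^{c|\xi|^2}<\infty$ for some $c>0$. The law of $\xi$ has a bounded density $f$ on $\C$, and $f$ is bounded below by a positive constant on some disc.
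\smallskip

\noindent The density may be discontinuous, asymmetric or compactly supported.

\subsection{Large deviation probabilities for the eigenvalues}

We begin with the setting of \cite{MW}.

\begin{thm}\label{thm1}
Assume {\rm(A)}, $\tau=0$ and $v/n\to\infty$. For $0<x<1$,
$$\lim_{n\to\infty}\frac1{n^2}\log\PP\Big(\sqrt{\tfrac nN}\max_{1\le j\le n}|\zeta_j|^2\le x\Big)=\log x+\frac{x^4-4x^2+3}{4}.$$
For $x>0$,
$$\lim_{n\to\infty}\frac1{n^2}\log\PP\Big(\sqrt{\tfrac nN}\min_{1\le j\le n}|\zeta_j|^2\ge x\Big)=
\begin{cases}-x^4/4,&x\le1,\\ -x^2+\log x+3/4,&x>1.\end{cases}$$
\end{thm}

These are the limits as $\alpha\to\infty$ of the formulas in \cite[Theorems 1 and 2]{MW}.\footnote{The closed form of the first limit in Section 4.1 of \cite{MW} is printed with denominator $2$. The general formula there gives $4$.} They follow from a large deviation principle for the whole spectrum, which also covers $\tau>0$. Define
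$$w_j=\sqrt{\frac nN}\,\zeta_j^2-\tau\sqrt{\frac Nn},\qquad \mu_n=\frac1n\sum_{j=1}^n\delta_{w_j},$$
and
$$\rho=\tau^2,\qquad b=2\rho\,(2-\E|\xi|^4),\qquad \kappa=\frac1{1+\rho-b}-\frac1{1+\rho}.$$
Note that $1+\rho-b\ge1-\rho>0$. Let
$$V(z)=\frac{(\re z)^2}{1+\rho}+\frac{(\im z)^2}{1-\rho}.$$
For a probability measure $\mu$ on $\C$ with finite second moment, set
\begin{equation}\label{rate}
I(\mu)=\int V\,d\mu-\iint\log|z-w|\,d\mu(z)d\mu(w)-\frac34+\kappa\Big(\int\re z\,d\mu\Big)^2,
\end{equation}
and set $I(\mu)=\infty$ otherwise.

\begin{thm}\label{thm2}
Assume {\rm(A)}, $0\le\tau<1$ and $v/n\to\infty$. If $\tau>0$, assume also that $\E\xi|\xi|^2=0$ and $\E|\xi|^4\le2$.
\begin{enumerate}
\item The measures $\mu_n$ satisfy the large deviation principle in the weak topology, at speed $n^2$, with good rate function $I$.
\item Let $\tau>0$, $a\in\R$, and $\mathcal F(a)=\inf\{I(\mu):\mu(\re z\le a)=1\}$. Each of the events
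$$\Big\{\sqrt{\tfrac nN}\max_j|\zeta_j|^2\le\tau\sqrt{\tfrac Nn}+a\Big\},\qquad
\Big\{\sqrt{\tfrac nN}\min_j|\zeta_j|^2\ge\tau\sqrt{\tfrac Nn}-a\Big\}$$
has probability $\exp(-n^2\mathcal F(a)+o(n^2))$.
\end{enumerate}
\end{thm}

For $\tau=0$ we have $\kappa=0$, so $I$ is the Ginibre rate function for every law satisfying (A). The ratio $v/n$ may diverge arbitrarily slowly.

\begin{rmk}\label{rmkF}
When $b=0$, the function $\mathcal F$ is the half-plane rate $\mathcal F_0$ of the elliptic Ginibre ensemble, computed explicitly by Bouali \cite[Theorem 1.2]{Bouali}. When $b>0$, we show in Section \ref{secext} that
$$\mathcal F(a)=\sup_{a'\in\R}\big\{\mathcal F_0(a')-(a-a')^2/b\big\}.$$
\end{rmk}

Neither the condition on $v/n$ nor the bound on the fourth moment can be removed.

\begin{thm}\label{thm3}
\begin{enumerate}
\item Let $\tau=0$ and $v/n\to\alpha<\infty$. For each $x\in(0,1)$, there is a law satisfying {\rm(A)} for which the first probability in Theorem \ref{thm1} does not have the Gaussian rate. For every bounded $\xi$ satisfying {\rm(A)}, the second probability does not have the Gaussian rate when $x$ is large.
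\item Assume {\rm(A)}, $0<\tau<1$, $v/n\to\infty$, $\E\xi|\xi|^2=0$ and $\E|\xi|^4>2$. Then the large deviation upper bound with the function \eqref{rate} fails.
\end{enumerate}
\end{thm}

\subsection{A local limit theorem for the matrix density}

The $w_j$ are the eigenvalues of $M/\sqrt n$, where
$$M=\frac{\tau(X^*X-N\,\mathrm{Id})+s\,Y^*X}{\sqrt N},\qquad s=\sqrt{1-\tau^2}.$$
The Gaussian matrix with the same mean and covariance is $G=\tau G_1+sG_2$. Here $G_2$ has i.i.d. standard complex Gaussian entries. The matrix $G_1$ is Hermitian and independent of $G_2$, with independent standard complex Gaussian entries above the diagonal and $\mathcal N(0,\E|\xi|^4-1)$ entries on it.

Non-Hermitian eigenvalues can move a macroscopic distance under an exponentially small perturbation. A coupling of $M$ with $G$ therefore does not transfer events of probability $e^{-cn^2}$, and we compare densities instead.

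Write $\la A,B\ra=\re\tr A^*B$, $|A|^2=\la A,A\ra$, and $\|A\|$ for the operator norm. A direct computation gives
\begin{equation}\label{Lambda}
\Lambda(\Theta):=\log\E e^{\la\Theta,G\ra}=\frac14\Big(|\Theta|^2+\rho\re\tr\Theta^2-b\sum_i(\re\Theta_{ii})^2\Big).
\end{equation}
The density of $G$ is $\gamma=\gamma(0)e^{-Q}$, where the Legendre transform $Q$ of $\Lambda$ is
\begin{equation}\label{Q}
Q(B)=\frac{|B|^2-\rho\re\tr B^2}{1-\rho^2}+\kappa\sum_i(\re B_{ii})^2 .
\end{equation}
We also need the truncated transform
$$Q_L(B)=\sup_{\|\Theta\|\le L\sqrt n}\{\la\Theta,B\ra-\Lambda(\Theta)\}.$$
Since $\|\nabla Q(B)\|\le C\|B\|$, we have $Q_L(B)=Q(B)$ when $\|B\|\le L\sqrt n/C$.

\begin{thm}\label{thm4}
Assume {\rm(A)}, $0\le\tau<1$ and $v/n\to\infty$. Fix $\delta,L,R_0>0$. The following hold for all large $n$.
\begin{enumerate}
\item There is an event $\Omega$ with $\PP(\Omega^c)\le e^{-cnN}$, where $c>0$ does not depend on $n$, such that for every Borel set $\mathcal A$,
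$$\PP(M\in\mathcal A,\ \Omega)\le e^{\delta n^2}\gamma(0)\int_{\mathcal A}e^{-Q_L(B)}\,dB.$$
\item If $\tau=0$ or $\E\xi|\xi|^2=0$, the density $p$ of $M$ satisfies
$$p(B)\ge e^{-\delta n^2}\gamma(B)\qquad\text{for almost every $B$ with }\|B\|\le R_0\sqrt n.$$
\end{enumerate}
\end{thm}

The matrix $M$ has $n^2$ complex entries and is a sum of $N$ independent terms, so the number of summands may be far smaller than the dimension. For comparison, the Gaussian approximation of Wishart matrices in total variation requires $N\gg n^3$; see \cite{BG}, which treats log-concave entries.

\begin{rmk}
We do not treat atomic or real entries, the right tail of the spectral radius at speed $n$, or moderate deviations. The problem for square i.i.d. matrices in \cite{Han} is not settled here.
\end{rmk}

The upper bound in Theorem \ref{thm4} combines two known devices. One is the Gaussian decomposition of a weak quadratic tilt into product measures, as in \cite{BB}. The other is the Fourier and Brascamp--Lieb bound for densities of projections, from \cite{Ball,RV}. Deletion of coordinates and tilted density bounds also appear in \cite{Han}. For the lower bound, we first prove the estimate on a set of Gaussian measure $e^{-o(n^2)}$. We spread it to most points by log-concavity and concentration, and then to all points by splitting the sample.

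Section 2 collects the lemmas. Section 3 proves Theorem \ref{thm4}, and Section 4 deduces Theorems \ref{thm1}--\ref{thm3}. Two longer computations are left to the appendix.

\section{Preliminaries}

We identify $\C^k$ with $\R^{2k}$ and use $\la\cdot,\cdot\ra$ and $|\cdot|$ for vectors too. The covariance of a Gaussian vector is taken with respect to this real inner product. The $\ell^1$ norm is $|\cdot|_1$. Constants $c,C>0$ do not depend on $n$, $N$ or the small parameter $\eps$ below. Unless stated otherwise, $N/n\to\infty$.

\begin{lem}\label{known}
The following inequalities are known.
\begin{enumerate}
\item {\rm(Brascamp--Lieb; \cite{Ball,Barthe})} Let $P_k$ be orthogonal projections of a Euclidean space, with $\sum c_kP_k=\mathrm{Id}$ and $c_k>0$. For functions $F_k\ge0$ on their ranges, $\int\prod F_k(P_kt)^{c_k}dt\le\prod(\int F_k)^{c_k}$.
\item {\rm(\cite{BCh})} A sum of $k$ independent vectors in $\R^2$, each with density at most $K$, has density at most $eK/k$.
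\item {\rm(Maurey--Pisier; \cite{Pisier})} If $h$ is Gaussian with covariance at most $a\,\mathrm{Id}$, and $F$ is locally Lipschitz and integrable, then
$$\E e^{F(h)-\E F(h)}\le\E e^{\pi^2a|\nabla F(h)|^2/8}.$$
\item {\rm(\cite[Sections 4.6--4.7]{Ver})} Let $z_1,\dots,z_N$ be i.i.d. centered vectors in $\C^d$, $d\le N$, with bounded sub-Gaussian norm. With probability at least $1-2e^{-d}$,
$$\Big\|N^{-1}\sum_k z_kz_k^*-\E z_1z_1^*\Big\|\le C\sqrt{d/N}.$$
\item {\rm(Ball's functional Santal\'o inequality; \cite{AKM})} If $\psi:\R^d\to(-\infty,\infty]$ is even and convex, and $0<\int e^{-\psi}<\infty$, then its Legendre transform satisfies $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^d$.
\end{enumerate}
\end{lem}

The last item shows that truncating a Gaussian exponent costs little volume.

\begin{lem}\label{sant}
Let $q$ be a positive definite quadratic form on $\R^d$. Let $\mathcal C$ be a symmetric convex body with $\int_{\mathcal C}e^{-q}\ge\frac12\int e^{-q}$. Then
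$$\int\exp\Big(-\sup_{t\in\mathcal C}\{\la t,x\ra-q(t)\}\Big)dx\le2\int e^{-q^*(x)}dx.$$
\end{lem}
\begin{proof}
Apply Lemma \ref{known}(5) to the function equal to $q$ on $\mathcal C$ and to $\infty$ elsewhere, and use $\int e^{-q}\int e^{-q^*}=(2\pi)^d$.
\end{proof}

Next we recall the large deviation principle for Coulomb gases; see \cite{PH,Hardy} and \cite[Section 3]{Bouali}. Let $\Delta(w)=\prod_{i<j}(w_i-w_j)$.

\begin{lem}\label{gas}
Let $W$ be continuous on $\C$, with $W(z)\ge c|z|-C$. The images of the measures $|\Delta(w)|^2e^{-n\sum W(w_j)}dw$ under $w\mapsto n^{-1}\sum\delta_{w_j}$ are exponentially tight. They satisfy the large deviation bounds at speed $n^2$ with the convex function
$$\mathcal E_W(\mu)=\iint\Big(\frac{W(z)+W(w)}2-\log|z-w|\Big)d\mu(z)d\mu(w),$$
which has compact sublevel sets. If $\nu$ has a bounded density and compact support, the lower bound near $\nu$ remains valid with all $w_j$ restricted to $\operatorname{supp}\nu$. Finally, $\min\mathcal E_V=3/4$.
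\end{lem}

For small $\eps>0$ and $u\in\C$, define
$$\ell(u)=\log\E e^{-\eps|\xi|^2+\la u,\xi\ra},\qquad f_u(z)=f(z)e^{-\eps|z|^2+\la u,z\ra-\ell(u)}.$$
By Jensen's inequality and (A),
\begin{equation}\label{ell}
-\eps\le\ell(u)\le C|u|^2,\qquad \int f_u^2\le Ce^{C|u|^2}.
\end{equation}
The next lemma describes a quadratic tilt of one row of $[X,Y]$.

\begin{lem}\label{tilt}
Let $z\in\C^m$ have independent coordinates distributed as $\xi$. Let $\theta$ be Hermitian with $\|\theta\|\le\eps$, where $\eps$ is small enough in terms of the law of $\xi$. Put $S(z)=\la z,\theta z\ra-\tr\theta$ and $q=\frac12\Var S(z)$.
\begin{enumerate}
\item We have $\log\E e^{S(z)}=q+O(\eps^{5/2}m)$.
\item Suppose that $\theta_{jj}\,\E\xi|\xi|^2=0$ for all $j$. There exist a centered Gaussian vector $h\in\C^m$ with covariance at most $8\eps\,\mathrm{Id}$, and $1$-Lipschitz maps $T_j:\C\to\{|u|\le2\}$, with the following properties. Let $\widetilde\PP$ be the law under which, given $h$, the $z_j$ are independent with densities $f_{T_j(h_j)}$. Then
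$$\widetilde\E z=0,\qquad\|\widetilde\E zz^*-\mathrm{Id}\|\le C\eps.$$
Moreover, there is a function $\Gamma(h,z)$ such that $\E[e^{S}F(z)]=\widetilde\E[e^\Gamma F(z)]$ for all $F\ge0$, and
$$\widetilde\E\Gamma=q+O(\eps^{5/2}m),\qquad\widetilde{\Var}\,\Gamma\le C\eps^2m^2.$$
\end{enumerate}
The constants depend only on the law of $\xi$.
\end{lem}

The event in Theorem \ref{thm4} is the following one. For $J\subset\{1,\dots,N\}$, let $X_{J,r}$ be the submatrix of $X$ with rows in $J$ and columns $1,\dots,r$.

\begin{lem}\label{omega}
Fix a small $\delta>0$ and put $\eta=\delta/8$. Let $\Omega$ be the event that $|X|^2+|Y|^2\le4nN$ and that, for every $r\le n$,
\begin{equation}\label{dets}
\big|\log\det(X_{J,r}^*X_{J,r}/N)\big|\le\delta n\qquad\text{whenever }|J|\ge(1-\eta)N.
\end{equation}
Then $\PP(\Omega^c)\le e^{-cnN}$ for large $n$, where $c>0$ depends on $\delta$.
\end{lem}

Lemmas \ref{tilt} and \ref{omega} are proved in the appendix. We now give the Fourier estimate that produces the exact Gaussian constant.

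\begin{lem}\label{fourier}
Let $\varphi_u(t)=\int e^{i\la t,z\ra}f_u(z)dz$. For each small $\delta>0$ there are $c_0,\eps_0,C_\delta>0$ such that, for $0<a\le c_0$, $\eps\le\eps_0$ and $u\in\C$,
$$\mathcal J_u(a):=\frac1{(2\pi)^2}\int_\C|\varphi_u(\sqrt a\,t)|^{1/a}dt\le\frac1\pi e^{\delta+C_\delta|u|^2}.$$
\end{lem}
\begin{proof}
As $(\eps,u)\to0$, the density $f_u$ tends to $f$ in $L^1$, its covariance tends to $\mathrm{Id}/2$, and its third moments stay bounded. So there are $t_0,u_0,\eps_0>0$ and $\vartheta<1$ such that, for $|u|\le u_0$ and $\eps\le\eps_0$,
$$|\varphi_u(t)|\le e^{-(1-\delta/2)|t|^2/4}\quad(|t|\le t_0),\qquad|\varphi_u(t)|\le\vartheta\quad(|t|>t_0).$$
Plancherel's identity and \eqref{ell} give
$$\mathcal J_u(a)\le\frac1{\pi(1-\delta/2)}+Ca^{-1}\vartheta^{1/a-2}\le\frac{e^\delta}\pi$$
for small $a$.

For $|u|>u_0$, let $k=\lfloor1/(2a)\rfloor\ge1/(4a)$. The difference of two independent variables with density $f_u$ has density at most $\int f_u^2$. By Fourier inversion and Lemma \ref{known}(2),
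$$\mathcal J_u(a)\le \frac1{a(2\pi)^{2}}\int|\varphi_u|^{2k}\le4e\int f_u^2\le Ce^{C|u|^2}.$$
Since $|u|>u_0$, this proves the claim with a large $C_\delta$.
\end{proof}

The last lemma supplies the regularity that $f$ itself may lack.

\begin{lem}\label{lip}
Fix $r_0,c_1,R>0$. Let $A$ be an $N\times n$ matrix with $\|A\|\le2\sqrt N$ and $|At|_1\ge c_1N|t|$ for all $t\in\C^n$. Let $u\in\C^N$ have independent coordinates, uniform on $\{|z|\le r_0\}$. If $N/n$ is large enough, the density $g$ of $A^*u/\sqrt N$ satisfies
$$|\log g(a)-\log g(a')|\le C\sqrt n\,|a-a'|\qquad(|a|,|a'|\le R\sqrt n),$$
where $C$ depends only on $r_0,c_1,R$.
\end{lem}
\begin{proof}
By Pr\'ekopa's theorem, $\log g$ is concave. It therefore suffices to prove $|\log g|\le Cn$ on the ball of radius $2R\sqrt n$.

By the Cauchy--Schwarz inequality, at least $c_1^2N/16$ coordinates of $At$ have modulus at least $c_1|t|/2$. The characteristic function of the uniform law on the disc is bounded in modulus by $(1+c|t|^2)^{-1/2}$. Fourier inversion yields
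$$g\le(2\pi)^{-2n}\int_{\C^n}(1+c|t|^2/N)^{-cN}dt\le C^n.$$

Now fix $|a|\le2R\sqrt n$. The convex set $\{A^*y:\max|y_k|\le1\}$ has support function $|At|_1$, so it contains the ball of radius $c_1N$. Hence $a=A^*y/\sqrt N$ for some $y$ with $\max|y_k|\le C\sqrt{n/N}$.

Multiply the law of $u$ by the positive function $\prod_k(1+4r_0^{-2}\la y_k,u_k\ra)$. This gives a product probability measure with mean $y$ and relative entropy at most $C|y|^2\le Cn$. Under it, $A^*u/\sqrt N$ has a density $g_1$ with mean $a$ and total variance at most $4r_0^2n$. Relative entropy decreases under maps, and Gaussian laws maximize entropy at a given variance. Thus
$$\int g_1\log(g_1/g)\le Cn,\qquad-\int g_1\log g_1\le Cn.$$
By concavity, $\log g(a)\ge\int g_1\log g\ge-Cn$.
\end{proof}

\section{The density of the matrix}

Put $m=2n$ and $Z=[X,Y]$, and regard the rows of $Z$ as vectors $z_1,\dots,z_N\in\C^m$. Let $K$ be the off-diagonal part of $X^*X/\sqrt N$, and let $K_G$ be that of $G_1$. By (A), the pairs $(K,M)$ and $(K_G,G)$ have the same covariance.

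Let $\Xi$ be Hermitian with zero diagonal, and suppose that $\|\Xi\|,\|\Theta\|\le C\sqrt n$. Then there is a Hermitian matrix $\theta$ such that
\begin{equation}\label{rows}
\la\Xi,K\ra+\la\Theta,M\ra=\sum_{k=1}^N\big(\la z_k,\theta z_k\ra-\tr\theta\big),\qquad\|\theta\|\le\eps:=C'\sqrt{n/N}.
\end{equation}
The diagonal of $\theta$ vanishes if $\tau=0$. Since $N\eps^{5/2}m=o(n^2)$, Lemma \ref{tilt}(1) gives, uniformly in such $\Xi$ and $\Theta$,
\begin{equation}\label{mgf}
\log\E e^{\la\Xi,K\ra+\la\Theta,M\ra}=\log\E e^{\la\Xi,K_G\ra+\la\Theta,G\ra}+o(n^2).
\end{equation}
By the density of a random vector $U$ \emph{on an event} $E$, we mean the density of the measure $\PP(U\in\cdot\,,E)$.

\subsection{Proof of Theorem \ref{thm4}: the upper bound}

We may assume that $\delta$ is small and $L$ is large, and it suffices to prove the bound with $7\delta$ in place of $\delta$. Take $\Omega$ from Lemma \ref{omega}. Let $\widehat\gamma$ be the density of $(K_G,G)$, using the entries above the diagonal as coordinates for $K_G$.

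Let $\PP_\theta$ be the probability measure obtained by tilting $\PP$ with the exponential of \eqref{rows}. We claim that, uniformly in $\|\theta\|\le\eps$,
\begin{equation}\label{supbound}
\text{under $\PP_\theta$, the density of $(K,M)$ on $\Omega$ is at most }e^{5\delta n^2}\widehat\gamma(0).
\end{equation}

\emph{Step 1: reduction to independent entries.}
Put $A=2(\theta+\eps\,\mathrm{Id})$, so that $0\le A\le4\eps\,\mathrm{Id}$. Let $\nu$ be the law of an $N\times m$ matrix $h$ with independent $\mathcal N(0,A)$ rows. Then $\PP_\theta$ is the $Z$-marginal of the probability measure proportional to
$$e^{-\eps|Z|^2+\la h,Z\ra}\,d\PP(Z)\,d\nu(h).$$
Given $h$, the entries $Z_{kj}$ are independent with densities $f_{h_{kj}}$. Given $Z$, the rows of $h$ are independent with laws $\mathcal N(Az_k,A)$. On $\Omega$, therefore,
$$\E_\theta[\,|h|^2\mid Z]\le16\eps^2|Z|^2+8\eps mN\le10\eps mN.$$
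By Markov's inequality, imposing $|h|^2\le20\eps mN$ keeps at least half the probability of any event contained in $\Omega$ and determined by $Z$. So, up to a factor $2$, it suffices to bound the density conditionally on such an $h$. Fix one, and put
$$\beta_j=\frac1N\sum_k|h_{kj}|^2,\qquad\text{so that}\quad\sum_j\beta_j\le20\eps m.$$

\emph{Step 2: one column.}
Let $Z_j$ be the $j$-th column of $Z$. Put $r=\min(j-1,n)$, and let $F$ consist of the first $r$ columns of $X$. Condition on $Z_1,\dots,Z_{j-1}$, and assume that \eqref{dets} holds for this $r$. We bound the density of $F^*Z_j/\sqrt N$.

Start with $J=\{k:|h_{kj}|^2\le2\beta_j/\eta\}$, which has at least $(1-\eta/2)N$ elements. Let $F_J$ consist of the rows of $F$ in $J$, and let $a_k$ be the squared row norms of the isometry $O=F_J(F_J^*F_J)^{-1/2}$. If some $a_k$ exceeds the constant $c_0$ of Lemma \ref{fourier}, delete $k$ from $J$ and recompute. Each deletion multiplies $\det F_J^*F_J$ by $1-a_k\le e^{-c_0}$. Since $2\delta n/c_0+1<\eta N/2$ for large $n$, \eqref{dets} forces this procedure to stop after at most $2\delta n/c_0$ deletions. We then have
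$$a_k\le c_0,\qquad\sum_{k\in J}a_k=r,\qquad\det(F_J^*F_J/N)\ge e^{-\delta n}.$$

The identity $O^*O=\mathrm{Id}$ reads $\sum a_kP_k=\mathrm{Id}$, where the $P_k$ are projections onto complex lines. We omit indices with $a_k=0$. By Fourier inversion and Lemma \ref{known}(1), the density of $O^*(Z_{kj})_{k\in J}$ is at most
$$(2\pi)^{-2r}\int_{\C^r}\prod_{k\in J}\big|\varphi_{h_{kj}}((Ot)_k)\big|\,dt\le\prod_{k\in J}\mathcal J_{h_{kj}}(a_k)^{a_k}.$$
Multiplying this vector by $(F_J^*F_J/N)^{1/2}$ increases the bound by a factor of at most $e^{\delta n}$. Adding the independent contribution of the rows outside $J$ does not increase it. By Lemma \ref{fourier}, the conditional density of $F^*Z_j/\sqrt N$ is at most
\begin{equation}\label{column}
\pi^{-r}\exp\big(2\delta n+2C_\delta n\beta_j/\eta\big).
\end{equation}

For $j\le n$, this vector is the part of the $j$-th column of $K$ above the diagonal. For $j=n+i$, the $i$-th column of $M^*$ is $s$ times this vector plus a function of $X$. Applying \eqref{column} successively, from the last column to the first, bounds the density of $(K,M)$ on $\Omega$ by
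$$\pi^{-n(n-1)/2}(\pi s^2)^{-n^2}\exp\big(4\delta n^2+O(\eps n^2)\big).$$
The prefactor equals $\widehat\gamma(0)e^{O(n)}$, the correction coming from the diagonal of $G_1$. This proves \eqref{supbound}.

\emph{Step 3: removal of the tilt and of $K$.}
Let $K'$ be the off-diagonal part of $K-\frac{\tau}{1+\rho}(M+M^*)$. The map $(K,M)\mapsto(K',M)$ has Jacobian one. The Gaussian analogue of $K'$ is independent of $G$, and its entries above the diagonal are i.i.d. with variance $(1-\rho)/(1+\rho)$. Denote its density by $\gamma'$ and its logarithmic Laplace transform by $\Lambda'$.

For $\|\Xi\|,\|\Theta\|\le L\sqrt n$, the functional $\la\Xi,K'\ra+\la\Theta,M\ra$ has the form \eqref{rows}. By \eqref{mgf} and \eqref{supbound}, the $\PP$-density of $(K',M)$ on $\Omega$, at almost every $(B',B)$, is at most
$$e^{6\delta n^2}\gamma'(0)\gamma(0)\exp\big(-\la\Xi,B'\ra+\Lambda'(\Xi)-\la\Theta,B\ra+\Lambda(\Theta)\big).$$
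Optimize over a countable dense set of $(\Xi,\Theta)$. For large $L$, the set $\{\|\Xi\|\le L\sqrt n\}$ carries at least half of the Gaussian weight $e^{-\Lambda'}$. Integrating over $B'$ with Lemma \ref{sant} leaves $2e^{6\delta n^2}\gamma(0)e^{-Q_L(B)}$, as required. \qed

\subsection{Proof of Theorem \ref{thm4}: the lower bound}

We first show that, for all $\delta,R_0>0$,
\begin{equation}\label{most}
\sup_{\|B_0\|\le R_0\sqrt n}\PP\Big(\frac p\gamma(B_0+G)<e^{-\delta n^2}\Big)\longrightarrow0.
\end{equation}
Fix such a $B_0$ and put $\Theta=\nabla Q(B_0)$. Then $\|\Theta\|\le C\sqrt n$ and
\begin{equation}\label{shift}
e^{\la\Theta,B\ra-\Lambda(\Theta)}\gamma(B)=\gamma(B-B_0).
\end{equation}
All estimates below are uniform in $B_0$.

\emph{Step 1: a regular event with enough tilted mass.}
By (A), there are a disc $D$, with center $y_0$ and radius $r_0$, and a number $f_0>0$ such that $f\ge f_01_D$. Given $Z$, mark each entry $y$ of $Y$ independently with probability $f_01_D(y)/f(y)$. Let $Y^\circ$ have entry $y-y_0$ at the marked positions and $0$ elsewhere. Let $X^{(i)}$ be $X$ with its $k$-th row replaced by zero whenever $Y_{ki}$ is unmarked. Define
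\begin{align*}
E_1&=\big\{\|X\|\le2\sqrt N,\ \ |X^{(i)}t|_1\ge c_1N|t|\text{ for all }i\le n,\ t\in\C^n\big\},\\
E&=E_1\cap\big\{\|M\|\le R\sqrt n,\ \ \max_i|X^*Y^\circ e_i|\le R\sqrt{nN}\big\},
\end{align*}
where the $e_i$ are the coordinate vectors. We claim that, for small $c_1$ and large $R$ depending only on $\xi,\tau,R_0$,
\begin{equation}\label{mass}
\E\big[e^{\la\Theta,M\ra-\Lambda(\Theta)};E\big]\ge e^{-o(n^2)}.
\end{equation}

Use \eqref{rows} with $\Xi=0$. The hypothesis of Lemma \ref{tilt}(2) holds, and $Nq=\Lambda(\Theta)$. Sample the rows independently from $\widetilde\PP$, and mark the entries by the same rule. The sum of the $N$ copies of $\Gamma$ has mean $\Lambda(\Theta)+o(n^2)$ and variance $O(N\eps^2m^2)=O(n^3)$. By Chebyshev's inequality, \eqref{mass} follows once $\widetilde\PP(E)\ge1/2$.

Consider a row $(x,y,y^\circ)$ of $[X,Y,Y^\circ]$ under $\widetilde\PP$. Given $h$, the variables $x_j$ and the pairs $(y_i,y_i^\circ)$ are independent and uniformly sub-Gaussian. Their conditional means are $C$-Lipschitz functions of the corresponding coordinates of $h$. By Gaussian concentration, the centered row has bounded sub-Gaussian norm. By the Gaussian Poincar\'e inequality, the vector of conditional means has covariance of norm $O(\eps)$. In particular, the cross-covariance of $x$ and $y^\circ$ has norm $O(\eps)$.

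Lemmas \ref{known}(4) and \ref{tilt}(2) now show that, with probability tending to one,
$$\|Z^*Z-N\,\mathrm{Id}\|+\|X^*(Y^\circ-\widetilde\E Y^\circ)\|\le C\sqrt{nN}.$$
Each column of $X^*\widetilde\E Y^\circ$ has norm at most $r_0|X^*\mathbf1|$, where $\mathbf 1=(1,\dots,1)^T$. Since the rows of $X$ are centered, $\widetilde\E|X^*\mathbf1|^2\le2nN$. So, for large $R$ and $n$, all the upper bounds in $E$ hold with probability at least $3/4$.

It remains to check the $\ell^1$ bound. Fix $i$ and a unit vector $t$. Given $h$, the mark of $y_i$ is independent of $x$, and its probability is bounded below. Also, $\sum x_jt_j$ has second absolute moment at least $1/2$ and bounded fourth moment. Hence $|X^{(i)}t|_1$ is a sum of $N$ i.i.d. nonnegative variables with mean at least $c$ and bounded second moment. It is smaller than $cN/2$ with probability at most $e^{-c'N}$. When $\|X\|\le2\sqrt N$, it is a $2N$-Lipschitz function of $t$. A union bound over $i$ and over a $(c/8)$-net of size $C^n$ proves the bound with $c_1=c/4$, because $nC^ne^{-c'N}\to0$. This establishes \eqref{mass}.

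\emph{Step 2: propagation to nearby points.}
We return to $\PP$. Condition on $X$, on the marks, and on the unmarked entries of $Y$. This determines whether $E_1$ holds, and
$$M^*=M_0^*+sX^*Y^\circ/\sqrt N$$
with $M_0$ determined as well. The marked entries are independent and uniform on $D$. On $E_1$, the columns of $X^*Y^\circ/\sqrt N$ are thus independent, with densities $g_i$ to which Lemma \ref{lip} applies.

Put $a_i(B)=(B-M_0)^*e_i/s$. For $\|B\|\le R\sqrt n$, the densities of $M$ on $E_1$ and on $E$ are
\begin{align*}
p_1(B)&=s^{-2n^2}\E\Big[1_{E_1}\prod_ig_i(a_i(B))\Big],\\
p_E(B)&=s^{-2n^2}\E\Big[1_{E_1}\prod_ig_i(a_i(B))1_{\{|a_i(B)|\le R\sqrt n\}}\Big].
\end{align*}
If $\|B\|,\|B'\|\le R\sqrt n$, then $|a_i(B)-a_i(B')|\le2R\sqrt n/s$ and
$$\sum_i|a_i(B)-a_i(B')|\le\sqrt n\,|B-B'|/s.$$
Lemma \ref{lip}, with $R(1+2/s)$ in place of $R$, gives
\begin{equation}\label{harnack}
p_1(B')\ge e^{-Cn|B-B'|}p_E(B)\qquad(\|B\|,\|B'\|\le R\sqrt n).
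\end{equation}

Fix $\delta'>0$. By the upper bound already proved, there is an event $\Omega$ with $\PP(\Omega^c)\le e^{-cnN}$ such that the density of $M$ on $E\cap\Omega$ is at most $e^{\delta'n^2}\gamma$. On $E$, the exponent in \eqref{mass} is $O(n^2)$, so \eqref{mass} remains true with $E\cap\Omega$ in place of $E$. In view of \eqref{shift}, the set
$$\mathcal A=\{B:\|B\|\le R\sqrt n,\ p_E(B)\ge e^{-\delta'n^2}\gamma(B)\}$$
satisfies
$$e^{-o(n^2)}\le e^{-\delta'n^2}+e^{\delta'n^2}\,\PP(B_0+G\in\mathcal A).$$
Hence $\PP(B_0+G\in\mathcal A)\ge e^{-2\delta'n^2}$ for large $n$.

The covariance of $G$ is bounded. By Gaussian concentration, $B_0+G$ lies within Euclidean distance $C\sqrt{\delta'}\,n$ of $\mathcal A$ with probability tending to one. Its operator norm is also at most $R\sqrt n$ with probability tending to one, if $R$ was chosen large. On this operator norm ball, $\log\gamma$ is $Cn$-Lipschitz. Since $p\ge p_1$ almost everywhere, \eqref{harnack} gives
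$$\frac p\gamma(B_0+G)\ge\exp\big(-(\delta'+C\sqrt{\delta'})n^2\big)$$
with probability tending to one. The constant $C$ does not depend on $\delta'$, so \eqref{most} follows.

\emph{Step 3: from most points to all points.}
Fix an integer $k\ge2$. Split the rows into $k$ groups of sizes $N_l=N/k+O(1)$, and put $\alpha_l=\sqrt{N_l/N}$. Then $M=\sum\alpha_lM_l$, where the $M_l$ are independent and are defined like $M$ from the separate groups. Let $u_l$ be the ratio of the density of $M_l$ to $\gamma$. Since $N_l/n\to\infty$, \eqref{most} applies to each $u_l$.

Let $G^{(1)},\dots,G^{(k)}$ be independent copies of $G$, and set
$$H_l=G^{(l)}-\alpha_l\sum_j\alpha_jG^{(j)}.$$
The vector $H=(H_l)_l$ is independent of $\sum\alpha_jG^{(j)}$, which has density $\gamma$. Thus, for almost every $B$,
\begin{equation}\label{bridge}
\frac p\gamma(B)=\E\prod_{l=1}^ku_l(\alpha_lB+H_l).
\end{equation}
Each $H_l$ has a smaller variance than $G$, which we correct by a dilation. Let $t^2=k/(k-1)$. The vector $H$ is a linear image of a standard real Gaussian vector $g$ of dimension $d=2n^2(k-1)$. A change of variables rewrites the right side of \eqref{bridge} as
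$$\E\Big[t^de^{-(t^2-1)|g|^2/2}\prod_{l=1}^ku_l(\alpha_lB+tH_l)\Big].$$
With probability tending to one, $|g|^2\le d+d^{2/3}$. The weight before the product is then at least
$$\exp\Big(-\frac d2(t^2-1-\log t^2)-o(n^2)\Big)\ge\exp\Big(-\frac{n^2}{2(k-1)}-o(n^2)\Big).$$

Moreover, $tH_l$ has the law of $t\sqrt{1-\alpha_l^2}\,G=(1+O(1/N))G$. By Pinsker's inequality, its total variation distance from $G$ is $O(n/N)$. By \eqref{most} and a union bound, all $k$ factors are at least $e^{-n^2/k^2}$ with probability tending to one, uniformly in $\|B\|\le R_0\sqrt n$. Hence $p/\gamma\ge\exp(-2n^2/k-o(n^2))$ almost everywhere on this ball. Taking $k>2/\delta$ completes the proof. \qed

\section{The eigenvalues}

Let $\gamma_0,Q^0,\Lambda^0$ denote $\gamma,Q,\Lambda$ with $b=\kappa=0$. Thus $\gamma_0$ is the elliptic Ginibre density, and $\gamma(0)=e^{O(n)}\gamma_0(0)$. We use the Schur decomposition
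$$B=\sqrt n\,U(\diag(w)+T)U^*,$$
with $U$ unitary and $T$ strictly upper triangular. Lebesgue measure becomes a constant multiple of $|\Delta(w)|^2dw\,dT\,dU$, where $dU$ is Haar measure, and
$$Q^0(B)=n\sum_jV(w_j)+\frac{n|T|^2}{1-\rho^2}.$$
Under $\gamma_0$, therefore, $w$, $T$ and $U$ are independent. The vector $w$ has density $\mathcal Z_n^{-1}|\Delta(w)|^2e^{-n\sum V(w_j)}$, and $n^{-2}\log\mathcal Z_n\to-3/4$ by Lemma \ref{gas}.

\subsection{Proof of Theorem \ref{thm2}(1)}

Under the hypotheses, $\kappa\ge0$.

\emph{Upper bound.}
Fix $a\in\R$ and $A>2\kappa|a|$. Since $(\re B_{ii})^2\ge2a\sqrt n\re B_{ii}-a^2n$,
$$Q(B)\ge Q^0(B)+2\kappa a\sqrt n\re\tr B-\kappa a^2n^2.$$
Taking Legendre transforms gives
\begin{equation}\label{dual}
\Lambda(\Theta+2\kappa a\sqrt n\,\mathrm{Id})\le\Lambda^0(\Theta)+\kappa a^2n^2.
\end{equation}
For $B$ in Schur form, choose
$$\Theta=\sqrt n\,U(\diag(u)+S-\rho S^*)U^*,$$
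where $|u_j|\le A$ and $S$ is strictly upper triangular with $\|S\|\le L_0$. Let $V^*(u)=(|u|^2+\rho\re u^2)/4$ be the Legendre transform of $V$. By \eqref{Lambda},
$$\la\Theta,B\ra-\Lambda^0(\Theta)=n\sum_j\big(\la u_j,w_j\ra-V^*(u_j)\big)+n\Big(\la S,T\ra-\frac{1-\rho^2}4|S|^2\Big).$$
Take $L=2A+2L_0$, and use $\Theta+2\kappa a\sqrt n\,\mathrm{Id}$ in the definition of $Q_L$. Then \eqref{dual} yields
\begin{equation}\label{QL}
Q_L(B)\ge n\sum_jW_{A,a}(w_j)+n\sup_{\|S\|\le L_0}\Big\{\la S,T\ra-\frac{1-\rho^2}4|S|^2\Big\},
\end{equation}
where
$$W_{A,a}(z)=\sup_{|u|\le A}\{\la u,z\ra-V^*(u)\}+2\kappa a\re z-\kappa a^2.$$
This function is continuous and grows at least linearly.

A triangular matrix $S$ with density proportional to $e^{-n(1-\rho^2)|S|^2/4}$ has norm at most $L_0$ with probability at least $1/2$, for a large constant $L_0$. By Lemma \ref{sant}, the integral over $T$ of the weight given by the last term of \eqref{QL} is at most twice $\int e^{-n|T|^2/(1-\rho^2)}dT$. Theorem \ref{thm4}(1) now gives, for each $\delta>0$ and every Borel set $\mathcal B$ of measures,
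$$\PP(\mu_n\in\mathcal B)\le e^{-cnN}+\frac{e^{\delta n^2+O(n)}}{\mathcal Z_n}\int_{\{\mu_n\in\mathcal B\}}|\Delta(w)|^2e^{-n\sum W_{A,a}(w_j)}dw.$$

Since $N/n\to\infty$, the first term is negligible at speed $n^2$. By Lemma \ref{gas}, the measures $\mu_n$ are exponentially tight and satisfy the upper bound with each function $\mathcal E_{W_{A,a}}-3/4$. Letting $A\uparrow\infty$ and then optimizing over $a$ shows that
$$\sup_{A,a}\ \mathcal E_{W_{A,a}}(\mu)-\frac34=I(\mu).$$
(If the second moment of $\mu$ is infinite, take $a=0$.) Thus $I$ has compact sublevel sets, and $I\ge\mathcal E_V-3/4\ge0$. Each $\mathcal E_{W_{A,a}}$ is lower semicontinuous, so a finite covering gives the upper bound with $I$ on compact sets. Exponential tightness extends it to closed sets.

\emph{Lower bound.}
Fix $R$. Under $\gamma_0$, condition on eigenvalues with $\max|w_j|\le R$. With probability tending to one, $\|T\|\le C$, and so $\|B\|\le(R+C)\sqrt n$. Given such $w$ and $T$, each $\re B_{ii}$ has mean $n^{-1}\re\tr B$ and variance at most $\|B\|^2/n=O(1)$, because $U$ is Haar distributed. With probability tending to one, uniformly in $w$, we therefore have
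$$\sum_i(\re B_{ii})^2\le\Big(\sum_j\re w_j\Big)^2+n^{3/2}.$$
Combine this with \eqref{Q} and Theorem \ref{thm4}(2). For all symmetric Borel sets $\mathcal W\subset\{\max|w_j|\le R\}$,
$$\PP(w\in\mathcal W)\ge\frac{e^{-o(n^2)}}{\mathcal Z_n}\int_{\mathcal W}|\Delta(w)|^2e^{-n\sum V(w_j)-\kappa(\sum\re w_j)^2}dw.$$

Let $\nu$ have a bounded density and compact support, and let $\mathcal U$ be a neighborhood of $\nu$. The mean is continuous on measures carried by $\operatorname{supp}\nu$. Lemma \ref{gas} thus gives
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in\mathcal U,\ \text{all }w_j\in\operatorname{supp}\nu)\ge-I(\nu).
\end{equation}
Every $\mu$ with $I(\mu)<\infty$ is a weak limit of such measures $\nu$ with $\limsup I(\nu)\le I(\mu)$. To see this, restrict $\mu$ to a large disc, normalize, and convolve with the uniform law on a small disc; the convolution does not increase the logarithmic energy. This proves the lower bound. \qed

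\subsection{Proofs of Theorem \ref{thm1} and Theorem \ref{thm2}(2)}\label{secext}

Let $F$ be one of the sets $\{|z|\le x\}$ and $\{|z|\ge x\}$ with $x>0$, or a closed half-plane. Put $I(F)=\inf\{I(\mu):\mu(F)=1\}$. The set $\{\mu:\mu(F)=1\}$ is closed, so
\begin{equation}\label{confup}
\limsup_{n\to\infty} n^{-2}\log\PP(\text{all }w_j\in F)\le-I(F).
\end{equation}
In the approximation following \eqref{lower}, a small dilation or translation before the convolution moves the support into the interior of $F$. So, for every $\delta>0$, there is a compact subset $F'$ of the interior of $F$ with
\begin{equation}\label{conflow}
\liminf_{n\to\infty} n^{-2}\log\PP(\text{all }w_j\in F')\ge-I(F)-\delta.
\end{equation}

Let $\tau=0$. It only remains to compute $I(F)$. By convexity and rotation invariance, we may restrict to radial $\mu$. Put $H(r)=\mu(|z|\le r)$. The average of $\log|z-w|$ over the angles is $\log\max(|z|,|w|)$, and integration by parts gives
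$$I(\mu)=\int_0^\infty\Big[(H(r)-r^2)^2-(\min(r^2,1)-r^2)^2\Big]\frac{dr}r.$$
Among values in $[0,1]$, the integrand is smallest at $H(r)=\min(r^2,1)$. The constraint $|z|\le x<1$ forces $H=1$ on $[x,\infty)$. Its cost is
$$\int_x^1(1-r^2)^2\frac{dr}r=-\log x-\frac{x^4-4x^2+3}4.$$
The constraint $|z|\ge x$ forces $H=0$ on $[0,x)$. Its cost is $x^4/4$ if $x\le1$, and
$$\frac14+\int_1^x(2r^2-1)\frac{dr}r=x^2-\log x-\frac34$$
if $x>1$. In each case the pointwise minimizer is a distribution function. This proves Theorem \ref{thm1}.

Now let $\tau>0$, and put $t_n=\tau\sqrt{N/n}\to\infty$. The first event in Theorem \ref{thm2}(2) says that all $w_j$ lie in $\{|z+t_n|\le t_n+a\}$. This disc is contained in $\{\re z\le a\}$, and it eventually contains each compact subset of $\{\re z<a\}$. So \eqref{confup} and \eqref{conflow} give the rate $\mathcal F(a)$.

The second event holds whenever all $w_j$ lie in $\{\re z\ge-a\}$. Since $I$ is invariant under $z\mapsto-z$, this gives the lower bound. Conversely, for fixed $k$ and large $n$, the event implies
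$$\mu_n(\re z<-a-1/k,\ |z|<k)=0.$$
These conditions define closed sets that decrease to $\{\mu:\mu(\re z\ge-a)=1\}$. Since $I$ is good, its infima over them increase to $\mathcal F(a)$. This proves Theorem \ref{thm2}(2). \qed

\smallskip
We finally verify Remark \ref{rmkF}. Put $\sigma=1+\rho$. Let $e(d)$ be the infimum of $\mathcal E_V(\nu)-3/4$ over $\nu$ carried by $\{\re z\le0\}$ with $\int\re z\,d\nu=-d$. This function is convex. Translating $\nu$ by $a$ gives
$$\mathcal F(a)=\inf_d\Big\{e(d)-\frac{d^2}\sigma+\frac{(a-d)^2}{\sigma-b}\Big\},$$
and the same formula with $b=0$ gives $\mathcal F_0$. It follows that
$$\mathcal F_0(a')=\inf_a\{\mathcal F(a)+(a-a')^2/b\}.$$
The quadratic form $a^2/b+(a-d)^2/(\sigma-b)-d^2/\sigma$ is nonnegative, so $\mathcal F(a)+a^2/b$ is a finite convex function. Given $a$, choose $2a'/b$ to be a subgradient of this function at $a$. The last infimum is then attained at $a$, which proves the formula.

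\subsection{Proof of Theorem \ref{thm3}}

(1) Fix $x\in(0,1)$ and a small $q>0$. Let $\xi=\sqrt\sigma\,g$, where $g$ is standard complex Gaussian and $\sigma$ is independent of $g$. Let $\sigma=x/2$ with probability $1-q$, and let its other value be determined by $\E\sigma=1$. Then (A) holds.

With probability $(1-q)^{2nN}$, every entry has $\sigma=x/2$. On this event, $M$ is $x/2$ times the matrix built from Gaussian entries, so $\max|w_j|\to x/2$ in conditional probability by \cite{CJQ}. Thus
$$\liminf_{n\to\infty} n^{-2}\log\PP(\max|w_j|\le x)\ge2(1+\alpha)\log(1-q).$$
For small $q$, this exceeds the strictly negative Gaussian limit in \cite[Theorem 1]{MW}.

If $|\xi|\le K_0$, Weyl's inequality and the Cauchy--Schwarz inequality give
$$\sum_j|w_j|\le\frac{|X||Y|}{\sqrt{nN}}\le K_0^2\sqrt{nN}.$$
For $x>K_0^2\sqrt{1+\alpha}$, the event $\min|w_j|\ge x$ is therefore empty when $n$ is large. Its Gaussian rate is finite by \cite[Theorem 2]{MW}.

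(2) Here $b<0$. Let $B_0=t\sqrt n\,\diag(1,-1,1,\dots)$, and choose $C_0$ with $\PP(\|G\|\le C_0\sqrt n)\ge1/2$. By Theorem \ref{thm4}(2) and the symmetry of $G$,
$$\PP(\|M-B_0\|\le C_0\sqrt n)\ge e^{-Q(B_0)-o(n^2)}=\exp\Big(-\frac{t^2n^2}{1+\rho-b}-o(n^2)\Big).$$
On this event, the Bauer--Fike theorem places every $w_j$ within $C_0$ of $\{t,-t\}$. Also, $|\int\re z\,d\mu_n|\le C_0+1$ for large $n$. For $t>C_0$, on the closed set of measures with these two properties,
$$I\ge\frac{(t-C_0)^2}{1+\rho}-\log(2t+2C_0)-C.$$
This exceeds $t^2/(1+\rho-b)$ for large $t$, so the upper bound fails. \qed

\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{tilt}]
Put $A=2(\theta+\eps\,\mathrm{Id})$ and $\Sigma=A(\mathrm{Id}-A/2)^{-1}$, so that $0\le\Sigma\le8\eps\,\mathrm{Id}$. Define
$$r(u)=\ell(u)-|u|^2/4,\qquad a_0=-\tr\theta-\log\det(\mathrm{Id}-A/2),$$
where the determinant is that of a complex $m\times m$ matrix. The function $e^{\la z,\theta z\ra}$ is the average of $e^{-\eps|z|^2+\la h,z\ra}$ over $h\sim\mathcal N(0,A)$. Absorbing a factor $e^{|h|^2/4}$ into this Gaussian measure gives
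\begin{equation}\label{HS}
\E[e^SF(z)]=e^{a_0}\,\E\Big[e^{\sum r(h_j)}\int F(z)\prod_jf_{h_j}(z_j)\,dz\Big],\qquad h\sim\mathcal N(0,\Sigma).
\end{equation}
From now on $h$ has covariance $\Sigma$. Each $h_j$ is a rotation invariant planar Gaussian variable with covariance $\Sigma_{jj}\mathrm{Id}$.

(1) The function $\ell$ is jointly smooth in $(\eps,u)$ for $|\eps|$ small, and is convex in $u$. By \eqref{ell}, $|\nabla\ell(u)|\le C(1+|u|)$. For $|u|\le1$, Taylor's formula gives
\begin{equation}\label{grad}
\nabla\ell(u)=\frac u2-\eps\,\E\xi|\xi|^2+\frac12\E\big[\la u,\xi\ra^2\xi\big]+O\big((\sqrt\eps+|u|)^3\big).
\end{equation}
Hence $|\nabla r(u)|^2\le C(\eps^2+\chi(u))$ on $\C$, where $\chi(u)=|u|^4/(1+|u|^2)$. Note that $\E\chi(h_j)\le C\eps^2$ and $|\nabla\chi(u)|\le C|u|$. Jensen's inequality and two applications of Lemma \ref{known}(3) yield
\begin{align*}
0\le\log\E e^{\sum(r(h_j)-\E r(h_j))}&\le C\eps^3m+\log\E e^{C\eps\sum\chi(h_j)}\\
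&\le C\eps^3m+\log\E e^{C\eps^3|h|^2}\le C\eps^3m.
\end{align*}
With $a_1=a_0+\sum\E r(h_j)$, we conclude from \eqref{HS} that
\begin{equation}\label{a1}
\log\E e^S=a_1+O(\eps^3m).
\end{equation}

Give $\eps$ weight two and the real coordinates of $u$ weight one. Taylor's formula and \eqref{ell} show that, for all $u\in\C$, the function $r(u)$ equals a polynomial with terms of weights $1$ to $4$, plus $O((\sqrt\eps+|u|)^5)$. The terms of odd weight have mean zero at $u=h_j$. Furthermore,
$$\Sigma_{jj}=A_{jj}+\tfrac12(A^2)_{jj}+O(\eps^3),\qquad a_0=\eps m+\tfrac18\tr A^2+O(\eps^3m).$$
Consequently,
$$a_1=P_1(\theta,\eps)+P_2(\theta,\eps)+O(\eps^{5/2}m),$$
where $P_i$ is a homogeneous polynomial of degree $i$ in $(\theta,\eps)$. Replace $(\theta,\eps)$ by $(t\theta,t\eps)$ in \eqref{a1}, and let $t\downarrow0$ with $m$ fixed. The left side is $t^2q+O(t^3)$, so $P_1=0$ and $P_2=q$. Thus $a_1=q+O(\eps^{5/2}m)$, and (1) follows.

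(2) Let $T$ be the projection of $\C$ onto the closed unit disc. The function $y\mapsto\E\ell(T(h_j)+y)$ is uniformly strongly convex on $|y|\le1$. Indeed, the Hessian of $\ell$ is the covariance of $f_u$, which is bounded below for $|u|\le2$. By \eqref{grad}, the gradient of this function at $0$ is
$$\Big(\frac{\Sigma_{jj}}2-\eps\Big)\E\xi|\xi|^2+O(\eps^{3/2})=\theta_{jj}\,\E\xi|\xi|^2+O(\eps^{3/2})=O(\eps^{3/2}).$$
It therefore has a critical point $y_j=O(\eps^{3/2})$. Set $T_j=T+y_j$ and $h_j'=T_j(h_j)$. Then $\widetilde\E z_j=\E\nabla\ell(h'_j)=0$.

The conditional mean $\nabla\ell(h_j')$ is a $C$-Lipschitz function of $h_j$. By the Gaussian Poincar\'e inequality, the conditional means contribute a matrix of norm $O(\eps)$ to $\widetilde\E zz^*$. The conditional variances contribute a diagonal matrix. For $|u|\le2$, the variance of $f_u$ is $1$ plus a linear function of $u$ plus $O(\eps+|u|^2)$. Since $\E h'_j=y_j$ and $\E|h'_j|^2=O(\eps)$, this diagonal matrix is $\mathrm{Id}+O(\eps)$.

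By \eqref{HS}, the change of measure formula holds with
$$\Gamma=a_0+\sum_j\big(r(h_j)+d_j\big),\qquad d_j=\la h_j-h_j',z_j\ra-\ell(h_j)+\ell(h_j').$$
If $|h_j|\le1$, then $h_j-h_j'=-y_j$, and Taylor's formula gives $\widetilde\E[d_j\mid h]=O(|y_j|^2)=O(\eps^3)$. The event $|h_j|>1$ has probability at most $e^{-c/\eps}$, and on it $|d_j|\le C(|h_j|^2+|z_j|^2)$. Hence
$$\widetilde\E\Gamma=a_1+O(\eps^3m)=q+O(\eps^{5/2}m).$$
Finally, $r(u)=O(\eps+|u|^3)$, so each $r(h_j)+d_j$ has $L^2$ norm $O(\eps)$. The triangle inequality gives $\widetilde{\Var}\,\Gamma\le C\eps^2m^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{omega}]
Let $X_j$ be the $j$-th column of $X$. Since $\log x\le x-1$,
$$\log\det(X_{J,r}^*X_{J,r}/N)\le\sum_{j\le r}(|X_j|^2/N-1).$$
By Bernstein's inequality, the upper bounds on the determinants and the bound on $|X|^2+|Y|^2$ all hold outside an event of probability $e^{-cnN}$.

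For the lower bound, fix $J$ and $r$. The determinant equals $\prod_{j\le r}D_j$. Here $D_j=|Px|^2/N$, where $x$ is the $j$-th column of $X_{J,r}$ and $P$ is the projection onto the orthogonal complement of the earlier columns. Condition on those columns. For large $n$, the rank $k$ of $P$ is at least $(1-2\eta)N\ge N/2$. The Hanson--Wright inequality \cite[Chapter 6]{Ver} gives
$$\PP(D_j<1-3\eta)\le e^{-cN}.$$

Write $P=OO^*$, where $O$ has $k$ orthonormal columns. By the Cauchy--Binet formula, some $k\times k$ minor of $O$ has squared modulus at least $2^{-N}$. Conditioning on the other coordinates of $x$ shows that $O^*x$ has density at most $2^N\|f\|_\infty^k$. Thus
$$\PP(D_j<t)\le2^N\|f\|_\infty^k\frac{(\pi tN)^k}{k!}\le t^{N/4}\qquad(0<t\le t_0)$$
for a constant $t_0>0$.

Choose $\lambda\in(0,1/8]$ with $t_0^{-\lambda}e^{-c}\le1$. Splitting the conditional expectation at $t_0$ and at $1-3\eta$, we obtain
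$$\E D_j^{-\lambda N}\le2+t_0^{-\lambda N}e^{-cN}+(1-3\eta)^{-\lambda N}\le4e^{4\eta\lambda N}.$$
Successive conditioning and Markov's inequality give
$$\PP\Big(\prod_{j\le r}D_j<e^{-\delta n}\Big)\le4^ne^{-(\delta-4\eta)\lambda nN}=4^ne^{-\delta\lambda nN/2}.$$
A union bound over the at most $n2^N$ pairs $(J,r)$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABK} G. Akemann, S.-S. Byun, and N.-G. Kang, A non-Hermitian generalisation of the Marchenko--Pastur distribution: from the circular law to multi-criticality, \emph{Ann. Henri Poincar\'e} \textbf{22} (2021), 1035--1068.

\bibitem{AKM} S. Artstein-Avidan, B. Klartag, and V. Milman, The Santal\'o point of a function, and a functional form of the Santal\'o inequality, \emph{Mathematika} \textbf{51} (2004), 33--48.

\bibitem{Ball} K. Ball, Volumes of sections of cubes and related problems, in: Lecture Notes in Math. \textbf{1376}, Springer, 1989, 251--260.

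\bibitem{Barthe} F. Barthe, On a reverse form of the Brascamp--Lieb inequality, \emph{Invent. Math.} \textbf{134} (1998), 335--361.

\bibitem{BB} R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems, \emph{J. Funct. Anal.} \textbf{276} (2019), 2582--2588.

\bibitem{BZ} G. Ben Arous and O. Zeitouni, Large deviations from the circular law, \emph{ESAIM Probab. Stat.} \textbf{2} (1998), 123--134.

\bibitem{BCh} S. G. Bobkov and G. P. Chistyakov, Bounds on the maximum of the density for sums of independent random variables, \emph{J. Math. Sci.} \textbf{199} (2014), 100--106.

\bibitem{BC} C. Bordenave and P. Caputo, A large deviation principle for Wigner matrices without Gaussian tails, \emph{Ann. Probab.} \textbf{42} (2014), 2454--2496.

\bibitem{Bouali} M. Bouali, Elliptic Ginibre ensembles under half-plane and index constraints, arXiv:2612.41464.

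\bibitem{BG} S. Bubeck and S. Ganguly, Entropic CLT and phase transition in high-dimensional Wishart matrices, \emph{Int. Math. Res. Not.} (2018), 588--606.

\bibitem{BLO} S.-S. Byun, Y.-W. Lee, and S. Oh, Upper tail large deviations for extremal eigenvalues of the real, complex and symplectic elliptic Ginibre matrices, arXiv:2603.16339.

\bibitem{CJQ} S. Chang, T. Jiang, and Y. Qi, Eigenvalues of large chiral non-Hermitian random matrices, \emph{J. Math. Phys.} \textbf{61} (2020), 013508.

\bibitem{CEX} G. Cipolloni, L. Erd\H{o}s, and Y. Xu, Universality of extremal eigenvalues of large random matrices, arXiv:2312.08325.

\bibitem{CMV} F. D. Cunden, F. Mezzadri, and P. Vivo, Large deviations of radial statistics in the two-dimensional one-component plasma, \emph{J. Stat. Phys.} \textbf{164} (2016), 1062--1081.

\bibitem{Groux} B. Groux, Asymptotic freeness for rectangular random matrices and large deviations for sample covariance matrices with sub-Gaussian tails, arXiv:1505.05733.

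\bibitem{Han} Y. Han, Large deviations of the spectral radius of iid subgaussian random matrices, arXiv:2610.05498.

\bibitem{Hardy} A. Hardy, A note on large deviations for 2D Coulomb gas with weakly confining potential, \emph{Electron. Commun. Probab.} \textbf{17} (2012), no. 19.

\bibitem{MM} Y. Ma and X. Meng, Deviation probabilities and sharp Berry--Esseen bound for rightmost eigenvalue of large non-Hermitian chiral random matrices, arXiv:2601.09204.

\bibitem{MW} Y. Ma and S. Wang, Deviation and moderate deviation for extremal eigenvalues of large chiral non-Hermitian random matrices, arXiv:2409.16755.

\bibitem{Osborn} J. C. Osborn, Universal results from an alternate random matrix model for QCD with a baryon chemical potential, \emph{Phys. Rev. Lett.} \textbf{93} (2004), 222001.

\bibitem{PH} D. Petz and F. Hiai, Logarithmic energy as an entropy functional, \emph{Contemp. Math.} \textbf{217} (1998), 205--221.

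\bibitem{Pisier} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Lecture Notes in Math. \textbf{1206}, Springer, 1986, 167--241.

\bibitem{RV} M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, \emph{Int. Math. Res. Not.} (2015), 9594--9617.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, Cambridge, 2018.

\bibitem{XZ} Y. Xu and Q. Zeng, Large deviations for the extremal eigenvalues of Ginibre ensembles, arXiv:2512.12711.

\end{thebibliography}
\end{document}
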